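\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\SF}{\mathcal{S}_{\mathrm F}}
\newcommand{\SG}{\mathcal{S}_{\mathrm G}}

\begin{document}

\title{Comparing the Speed of Safety Filters and Reference Governors That Share a Dynamic Backup Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a control barrier function filter built on a dynamic backup policy can cruise faster than a reference governor with the same policy and the same safe set. We consider translation-invariant systems with convex, position-independent constraints. If the plant and the policy are linear and there is one input, the top speeds coincide, and a causal governor can stay within a fixed distance of every filtered trajectory. With several inputs, the linear answer depends on parity. For an odd number, the speeds coincide in at least one direction. For an even number, the filter can be arbitrarily faster in all directions. For smooth nonlinear systems with tight constraints, the speeds agree with those of the linearization to first order, and the single-input tie is exact under a nondegeneracy condition. That condition is verified for an inverted pendulum on cart with a pole-placement backup.
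\end{abstract}

\section{Introduction}
Control barrier functions (CBFs) and reference governors (RGs) enforce constraints at different points of a control loop. A CBF filter may apply any input that keeps the state in a safe set \cite{ames}, whereas an RG may only move the reference of a fixed stabilizing controller \cite{survey}. It is natural to expect the extra freedom to make the filter faster.

Several works connect the two designs: \cite{chen} builds CBFs from the trajectories of a backup policy; \cite{vanwijk} adapts the parameters of such a construction online; \cite{kim} compares backup CBFs with other backup-based filters; \cite{nakano} uses a CBF condition to update the reference of a governor. Closest to this paper, Freire and Nicotra show that the dynamic safety margins (DSMs) of the explicit reference governor (ERG) \cite{erg} are CBFs on the state-reference space \cite{dsm}, and construct them from a backup policy parametrized by a moving equilibrium \cite{source}. The resulting DSM-CBF filter outperforms the ERG in their simulations, and \cite{source} regards governors as systematically slower.

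Such simulations compare two update laws. Since both controllers in \cite{source} use the same trajectory-based safe set, one can instead compare the two architectures: \emph{can the filter sustain a speed that no governor can?} To our knowledge, this question has not been studied. We answer it for translation-invariant systems with $m$ inputs and convex, position-independent constraints. For linear plants and backups, we show that (a) if $m=1$, the top speeds are equal and the lead of the filter is bounded for all time, (b) if $m$ is odd, the speeds are equal in some direction, and (c) if $m$ is even, the filter can win in every direction by an arbitrary factor. For smooth nonlinear systems with sufficiently tight constraints, we show that (d) the speeds are those of the linearization to first order, and (e) if $m=1$, the constraints are polytopic, and the linearization is nondegenerate, the top speeds are exactly equal.

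\section{Preliminaries}
We study the system
\begin{equation}\label{eq:sys}
  \dot x=f(x)+g(x)u,\qquad x\in\mathcal X\subset\R^n,\quad u\in\sU\subset\R^m .
\end{equation}
To make sustained travel meaningful, we require the problem to look the same from every equilibrium.

\begin{assumption}\label{ass:sym}
The functions $f,g$ are smooth, $f(0)=0$, and there is $G\in\R^{n\times m}$ of rank $m$ such that $f(x+Gv)=f(x)$ and $g(x+Gv)=g(x)$ for all $x,v$. The backup policy is $\pi(x,v)=k(x-Gv)$, where $k$ is smooth and $k(0)=0$. The Jacobian $A$ of $F=f+gk$ at the origin is Hurwitz.
\end{assumption}

Let $B=g(0)$ and $K=Dk(0)$. Since $Df(0)G=0$,
\begin{equation}\label{eq:AG}
  AG=BKG .
\end{equation}
The left side has rank $m$, so $KG$ is invertible.

\begin{assumption}\label{ass:con}
The state constraint is $\mathcal X=\{x\mid C_0x\in\mathcal Z\}$, with $C_0G=0$. The set $\sY=\mathcal Z\times\sU$ is compact and convex, with the origin in its interior. The pair $(C,A)$ is observable, where $C=[C_0;\,K]$.
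\end{assumption}

Both assumptions hold throughout. Typically, $v$ is a position set-point and the constraints limit speed, tilt, and force. We call the problem \emph{linear} if $f,k$ are linear and $g$ is constant. We write $\sY^\circ=\{\nu\mid\nu^\top y\le1~\forall y\in\sY\}$. This set is compact, and $y\in\sY$ if and only if $\nu^\top y\le1$ for all $\nu\in\sY^\circ$.

\subsection{Trajectory-Based DSM-CBFs}
Let $\xi=x-Gv$, let $\phi_\tau$ be the flow of $F$, and let $y(\xi)=[C_0\xi;\,k(\xi)]$. The safe set of the trajectory-based DSM consists of the pairs $(x,v)$ for which $\xi$ belongs to
\begin{equation*}
  \sO=\{\xi\mid \phi_\tau(\xi)\to0,~~y(\phi_\tau(\xi))\in\sY~~\forall\tau\ge0\}.
\end{equation*}
In the linear case, $\sO$ is the maximal output admissible set of \cite{gilbert}. It is convex, compact by observability, and contains a neighborhood of the origin because $A$ is Hurwitz.

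Write $\sY=\{c\ge0\}$, with $c$ continuously differentiable and positive in the interior of $\sY$, and let $\delta(\tau)=c(y(\phi_\tau(\xi)))$. The filter of \cite{source} sets $\dot v=w$ and solves
\begin{equation}\label{eq:qp}
\begin{aligned}
  \min_{u\in\sU,\,w}\quad&\|u-\kappa\|^2+\eta\|w-\rho\|^2\\
  \text{s.t.}\quad&\dot\delta(\tau)\ge-\alpha(\delta(\tau)),\quad\forall\tau\ge0,
\end{aligned}
\end{equation}
where $\kappa,\rho$ are nominal inputs, $\eta>0$, and $\alpha$ is of class $\mathcal K$. In practice, the horizon is truncated using a terminal DSM. If this DSM is designed for $\pi$, the safe set can only shrink, so our upper bounds on the speed of the filter still apply.

\subsection{Filtered and Governed Motions}
\begin{definition}
A \emph{filtered motion} is a locally absolutely continuous pair $(x,v)$ on $[0,\infty)$ that starts at $(0,0)$, solves \eqref{eq:sys} for a measurable input with values in $\sU$, and satisfies $\xi(t)\in\sO$ for all $t$. It is \emph{governed} if $u=\pi(x,v)$.
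\end{definition}

Every safe solution of \eqref{eq:qp} starting at the origin is a filtered motion, regardless of $\kappa,\rho,\eta,\alpha$.

\begin{definition}
The \emph{velocity set} $\SF$ consists of all $s\in\R^m$ such that $x(t_i)/t_i\to Gs$ for some filtered motion and some $t_i\to\infty$. The set $\SG\subset\SF$ is defined in the same way using governed motions.
\end{definition}

When $\sO$ is bounded, the condition is equivalent to $v(t_i)/t_i\to s$.

\section{Cruise Analysis of the Prestabilized Dynamics}
In this section, the problem is linear. Since $KG$ is invertible, every input can be written uniquely as $u=\pi(x,v+\theta)=K(\xi-G\theta)$. The filter thus acts with the reference $v+\theta$ and certifies safety with the reference $v$. A governor must take $\theta=0$. Let $M=A^{-1}G$. By \eqref{eq:AG} and $C_0G=0$, filtered motions are described by
\begin{equation}\label{eq:lin}
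  \dot\xi=A(\xi-G\theta-Mw),\quad \xi\in\sO,\quad C(\xi-G\theta)\in\sY .
\end{equation}
The constant inputs $(w,\theta)=(s,\theta)$ with an admissible steady state form the set
\begin{equation}\label{eq:Gamma}
  \Gamma=\{(s,\theta)\mid Ms+G\theta\in\sO,~CMs\in\sY\}.
\end{equation}
It is closed and convex, with the origin in its interior. It is also bounded: $KG\theta\in\sU-\sU$ bounds $\theta$, and then $Ms\in\sO-G\theta$ bounds $s$.

The first lemma uses the averaging argument that is standard for linear systems with convex constraints, e.g., \cite{angeli}.

\begin{lemma}\label{lem:avg}
There is $T_0>0$ such that, for every filtered motion and all $0\le t_1<t_2$,
\begin{equation*}
  \int_{t_1}^{t_2}(w,\theta)\,\mathrm dt\in(t_2-t_1+T_0)\,\Gamma .
\end{equation*}
\end{lemma}
\begin{proof}
Choose $T_0$ with $A^{-1}(\sO-\sO)\subset T_0\sO$. Let $T=t_2-t_1$ and $d=A^{-1}(\xi(t_1)-\xi(t_2))\in T_0\sO$. Integrating \eqref{eq:lin}, and using convexity and $C\sO\subset\sY$, we obtain
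\begin{align*}
  \textstyle M\int w+G\int\theta&=\textstyle\int\xi+d\in(T+T_0)\sO,\\
  \textstyle CM\int w&=\textstyle\int C(\xi-G\theta)+Cd\in(T+T_0)\sY .
\end{align*}
\end{proof}

The next lemma shows that every point of $\Gamma$, including its boundary, can be approached exponentially fast.

\begin{lemma}\label{lem:ramp}
There are $\lambda_0,r_0>0$ such that, if $(s,\bar\theta)\in\Gamma$, $0<\lambda\le\lambda_0$, and $\|\xi(0)\|\le r_0$, then the ramp
\begin{equation}\label{eq:ramp}
  (w,\theta)=(1-e^{-\lambda t})(s,\bar\theta)
\end{equation}
satisfies the constraints in \eqref{eq:lin} for all $t\ge0$.
\end{lemma}
\begin{proof}
Let $\bar\xi=Ms+G\bar\theta$. Substitution shows that
\begin{equation*}
  \xi=(1-e^{-\lambda t})\bar\xi+e^{-\lambda t}z,\qquad \dot z=(A+\lambda I)z-\lambda\bar\xi,
\end{equation*}
with $z(0)=\xi(0)$. For small $\lambda$, the matrices $A+\lambda I$ are uniformly exponentially stable, so $\sup_t\|z\|=O(r_0+\lambda)$. Hence $z\in\sO$ if $r_0,\lambda_0$ are small. Convexity then gives $\xi\in\sO$ and $C(\xi-G\theta)=(1-e^{-\lambda t})CMs+e^{-\lambda t}Cz\in\sY$.
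\end{proof}

\begin{proposition}\label{prop:sets}
In the linear case, $\SF$ is a projection of $\Gamma$ and $\SG$ is a section of $\Gamma$:
\begin{equation*}
  \SF=\{s\mid\exists\theta,~(s,\theta)\in\Gamma\},\qquad \SG=\{s\mid(s,0)\in\Gamma\}.
\end{equation*}
Moreover, for any $\alpha$ and $\eta$, every interior point of $\SF$ is attained by \eqref{eq:qp} with suitable time-varying nominal inputs.
\end{proposition}
\begin{proof}
Lemma \ref{lem:avg} and compactness of $\Gamma$ give the inclusions $\subset$. Lemma \ref{lem:ramp} gives the reverse inclusions. For the last claim, multiply the ramp motion from $\xi(0)=0$ by $r<1$. Then $Ce^{A\tau}\xi\in r\sY$, so $\delta(\tau)$ has a positive lower bound independent of $t,\tau,\lambda$. Also $\dot\xi=re^{-\lambda t}Az=O(\lambda)$, so $\dot\delta(\tau)=O(\lambda)$ uniformly. For small $\lambda$, the inputs of this motion are feasible in \eqref{eq:qp}. When used as nominal inputs, they are returned unchanged.
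\end{proof}

To compare the two sets, define the \emph{braking response}
\begin{equation*}
  E(\tau)=Ce^{A\tau}M .
\end{equation*}
Thus, $E(\tau)s$ is the constrained output after a governor cruising at velocity $s$ freezes its reference. Its derivative is $E'(\tau)=Ce^{A\tau}G=C(G-S_v(\tau))$, where $S_v(\tau)=(I-e^{A\tau})G$ is the reference sensitivity Jacobian of \cite{source}. By \eqref{eq:Gamma}, $(s,\theta)\in\Gamma$ if and only if
\begin{equation}\label{eq:key}
  E(0)s\in\sY,\qquad E(\tau)s+E'(\tau)\theta\in\sY\quad\forall\tau\ge0 .
\end{equation}
The extra freedom $\theta$ therefore enters through the derivative of the response that it needs to reduce. This makes an offset along the direction of travel useless.

\begin{lemma}\label{lem:parallel}
If $(s,as)\in\Gamma$ for some $a\in\R$, then $s\in\SG$.
\end{lemma}
\begin{proof}
Let $\nu\in\sY^\circ$ and $h(\tau)=\nu^\top E(\tau)s$. By \eqref{eq:key}, $h(0)\le1$ and $h+ah'\le1$. Since $h(\tau)\to0$, a supremum larger than one would be attained at some $\tau>0$. There $h'=0$, which contradicts $h+ah'\le1$. Hence $E(\tau)s\in\sY$ for all $\tau$.
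\end{proof}

\section{Speed of the DSM-CBF Filter}
This section compares $\SF$ with $\SG$. The following theorem shows that the filter can only gain if the boundary of $\SG$ is curved, which is impossible in one dimension.

\begin{theorem}\label{thm:tie}
If the problem is linear and $\SG$ is a polytope, then $\SF=\SG$. In particular, this holds for every linear problem with $m=1$.
\end{theorem}
\begin{proof}
Take a facet of $\SG$, contained in $\{s\mid p^\top s=1\}$, and a point $s_1$ in its relative interior. Since $s_1\in\partial\SG$ and $E(\tau)\to0$, there are $\nu\in\sY^\circ$ and $\tau_1\ge0$ with $\nu^\top E(\tau_1)s_1=1$. The functional $\nu^\top E(\tau_1)$ is at most one on $\SG$, so it equals one on the whole facet. The facet spans $\R^m$, and therefore $\nu^\top E(\tau_1)=p^\top$.

If $\tau_1=0$, the first condition in \eqref{eq:key} gives $p^\top s\le1$ on $\SF$. If $\tau_1>0$, then for every $s$ in the facet, $\nu^\top E(\cdot)s$ has an interior maximum at $\tau_1$. Hence $\nu^\top E'(\tau_1)=0$, and the second condition in \eqref{eq:key} gives $p^\top s\le1$ on $\SF$. Thus $\SF$ satisfies every facet inequality of $\SG$.
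\end{proof}

For one input, the comparison extends to arbitrary maneuvers, with any number of stops and reversals.

\begin{corollary}\label{cor:shadow}
Let the problem be linear with $m=1$. There is a constant $R$ with the following properties.
\begin{enumerate}
\item If the reference of a filtered motion reaches a target at time $t$, then the reference of a governed motion reaches that target by time $t+R$ and stays there.
\item For every filtered motion $(x_{\mathrm F},v_{\mathrm F})$, there is a governed motion $(x,v)$, depending causally on $v_{\mathrm F}$, with $\|x(t)-x_{\mathrm F}(t)\|\le R$ for all $t\ge0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Write $\SF=\SG=[-s_-,s_+]$. In time $T$, a filtered reference advances by at most $s_+(T+T_0)$. The ramp \eqref{eq:ramp} with $(s,\bar\theta)=(s_+,0)$ and $\lambda=\lambda_0$ advances by at least $s_+(T-1/\lambda_0)$, and it can be frozen at any time because $\sO$ is invariant. The same holds in the negative direction. This proves the first claim.

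For the second, choose $T_1>0$ with $\|e^{AT_1}\xi\|\le r_0$ on $\sO$. The governor repeats the following cycle, which begins at a time $t_0$ with $v=v_{\mathrm F}$. It holds $v$ for time $T_1$. It then runs the ramp toward $v_{\mathrm F}$ until $v=v_{\mathrm F}$, possibly forever. Each cycle lasts at least $T_1$ and is safe by Lemma \ref{lem:ramp}. While holding, $|v_{\mathrm F}-v|\le\max(s_-,s_+)(T_1+T_0)$. During a positive ramp,
\begin{align*}
  0\le v_{\mathrm F}-v&\le s_+(t-t_0+T_0)-s_+(t-t_0-T_1-1/\lambda_0)\\
  &=s_+(T_0+T_1+1/\lambda_0),
\end{align*}
and similarly during a negative one. Finally, $x_{\mathrm F}-x\in G(v_{\mathrm F}-v)+\sO-\sO$.
\end{proof}

\begin{remark}
Position limits can only restrict the filter, and all actual and predicted states of the governor lie in $Gv+\sO$. The first claim therefore also holds on a finite track that leaves this fixed clearance around the segment traveled.
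\end{remark}

\subsection{Parity Considerations}
With several inputs, the filter can offset its reference sideways. Whether this can help in all directions at once is a topological question.

\begin{theorem}\label{thm:parity}
If $m$ is odd, every linear problem satisfies $\partial\SF\cap\partial\SG\ne\emptyset$, so the top speeds coincide in some direction. If $m$ is even, then for every $\sigma>1$ there is a linear problem with $n=2m$ and $\SF\supset\sigma\SG$.
\end{theorem}
\begin{proof}
Let $m$ be odd and suppose that the boundaries are disjoint. Then $\Sigma=r\,\partial\SG$ lies in the interior of $\SF$ for some $r>1$. The interior of $\SF$ is the projection of the interior of $\Gamma$ \cite[Thm.~6.6]{rockafellar}. Each point of $\Sigma$ thus has a neighborhood on which one constant $\theta$ satisfies $(s,\theta)\in\Gamma$. Since $\Gamma$ is convex, a partition of unity gives a continuous map $\theta:\Sigma\to\R^m$ with $(s,\theta(s))\in\Gamma$.

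No point of $\Sigma$ is in $\SG$. By Lemma \ref{lem:parallel}, the component of $\theta(s)$ orthogonal to $s$ is never zero. Identifying $\Sigma$ radially with the unit sphere, we obtain a continuous nowhere-zero tangent field on a sphere of even dimension. This is impossible by the hairy ball theorem \cite{milnor}.

Now let $m$ be even and identify $\R^m$ with $\mathbb C^{m/2}$. Consider the point mass $\ddot q=u$ with $\|u\|\le1$, no state constraint ($C_0=0$), and
\begin{equation*}
  \pi=2p\dot q-p^2(q-v),\qquad p=-\zeta+j\sqrt{1-\zeta^2},
\end{equation*}
where $0<\zeta<1$. The closed loop has the stable double pole $p$. It is observable, since $u\equiv0$ makes $q-v$ both affine in time and decaying. The state $Ms$ has velocity $s$ and backup input zero, so $CMs=0$. The state $Ms+G\theta$ has velocity $s$ and backup input $u_0=-p^2\theta$. From this state, the backup applies
\begin{equation*}
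  u(\tau)=\big(u_0+(pu_0-p^2s)\tau\big)e^{p\tau}.
\end{equation*}
For $u_0=0$, the peak of $\|u\|$ is $\|s\|/(e\zeta)$, so $\SG$ is the ball of radius $e\zeta$. For $u_0=ps$, the peak is $\|s\|$, so $\SF$ contains the unit ball. It suffices to take $\zeta=1/(e\sigma)$.
\end{proof}

In this example, the filter keeps a spiral in reserve as its braking maneuver. Appending a decoupled integrator shows that, for odd $m\ge3$, the gain can still be arbitrarily large in some directions.

The oscillation in the example is not accidental. For symmetric constraints and fixed dimensions, a large gain in all directions requires complex backup poles.

\begin{proposition}
Let the problem be linear, with $\sY=-\sY$ and all eigenvalues of $A$ real. If $\SF\supset\sigma\SG$, then $\sigma<13mn$.
\end{proposition}
\begin{proof}
We may assume $\epsilon=m/\sigma\le1/5$. By Auerbach's lemma, the symmetric convex body $\SG$ contains a basis $s_1,\dots,s_m$ in which all of its points have coordinates in $[-1,1]$. Choose a linear map $\Theta$ with $\sigma(s_i,\Theta s_i)\in\Gamma$ for all $i$. Since $\Gamma$ is symmetric and convex, $(s,\Theta s)\in\epsilon\Gamma$ on $\SG$.

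Let $\Theta z=\mu z$, with $z\in\mathbb C^m$ scaled so that $\max_{\nu\in\sY^\circ,\tau\ge0}|\nu^\top E(\tau)z|=1$. Let $h=\nu^\top Ez$ for a maximizing $\nu$. The vectors $\operatorname{Re}(e^{j\varphi}z)$ lie in $\SG$ for all real $\varphi$, so \eqref{eq:key} gives $|h(0)|\le\epsilon$ and $|h+\mu h'|\le\epsilon$. In particular, $\mu\ne0$. Measuring time in units of $|\mu|$, we get $|h'-(a+jb)h|\le\epsilon$ with $a^2+b^2=1$. Wherever $h=re^{j\varphi}\neq0$, this yields
\begin{equation*}
  |r'-ar|\le\epsilon,\qquad r|\varphi'-b|\le\epsilon .
\end{equation*}
At the peak, $r=1$ and $r'=0$. Hence $|a|\le\epsilon$ and $|r'|\le2\epsilon$. Since $r(0)<1/2$, it follows that $r\ge1/2$ on an interval of length $1/(2\epsilon)$ centered at the peak. There $|\varphi'|\ge|b|-2\epsilon>1/2$, so the phase turns by more than $1/(4\epsilon)$.

The function $\operatorname{Re}h$ is a nonzero solution of a linear differential equation of order $n$ with real characteristic roots. By Rolle's theorem, it has at most $n-1$ zeros. The phase therefore makes fewer than $n$ half-turns. Thus $1/(4\epsilon)<3.15\,n$, which proves the claim.
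\end{proof}

\subsection{Nonlinearity Considerations}
Theorem \ref{thm:tie} fails for arbitrary nonlinear backups. For instance, $\dot x=u$ with $|u|\le1$ and $k(\xi)=-\frac12\tanh\xi$ has top speed $1$ when filtered and $1/2$ when governed. We therefore consider tight constraints. Let $\SF(\eps)$ and $\SG(\eps)$ be the velocity sets when $\sY$ is replaced by $\eps\sY$. From now on, $\SF$ and $\SG$ refer to the linearization at the origin with constraint set $\sY$.

In the proofs, we divide $x,v,u$ by $\eps$. The constraint set is then $\sY$, the function $g$ becomes $g_\eps(\xi)=g(\eps\xi)$, and $f$ becomes $f_\eps(\xi)=f(\eps\xi)/\eps$. The functions $k,F,y$ scale like $f$. All of them are smooth in $(\eps,\xi)$, and $\eps=0$ gives the linearization. Let $\phi^\eps_\tau$ and $\sO_\eps$ be the scaled flow and safe set, and define
\begin{equation*}
  \gamma_\eps(\xi)=\sup_{\tau\ge0,~\nu\in\sY^\circ}\nu^\top y_\eps(\phi^\eps_\tau(\xi)).
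\end{equation*}
Fix a closed ball $\sB\supset3\sO_0$ centered at the origin.

\begin{lemma}\label{lem:scale}
For small $\eps$, we have $y_\eps(\phi_\tau^\eps(\xi))=Ce^{A\tau}\xi+O(\eps)$ uniformly in $\xi\in\sB$ and $\tau\ge0$. Moreover, $\gamma_\eps$ is continuous on $\sB$, and
\begin{equation*}
  \sO_\eps=\{\xi\in\sB\mid\gamma_\eps(\xi)\le1\}\subset(1+O(\eps))\,\sO_0 .
\end{equation*}
\end{lemma}
\begin{proof}
By local exponential stability of $F$, the scaled trajectories from $\sB$ decay exponentially, uniformly in small $\eps$. This gives continuity of $\gamma_\eps$. Since $F_\eps(\xi)=A\xi+O(\eps\|\xi\|^2)$, variation of constants gives the estimate, and hence $\gamma_\eps=\gamma_0+O(\eps)$ on $\sB$. In particular, $\gamma_\eps>1$ on $\partial\sB$. A trajectory converging to zero from outside $\sB$ must cross $\partial\sB$, so $\sO_\eps\subset\sB$. The last inclusion holds because $\gamma_0$ is positively homogeneous.
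\end{proof}

\begin{proposition}\label{prop:first}
There is $c_0>0$ such that, for small $\eps>0$,
\begin{equation*}
  \eps(1-c_0\eps)\SF\subset\SF(\eps)\subset\eps(1+c_0\eps)\SF,
\end{equation*}
and the same inclusions hold for $\SG$.
\end{proposition}
\begin{proof}
Along a scaled filtered motion, define $\theta$ by $u=K(\xi-G\theta)$. Since $\xi\in\sB$ and $u\in\sU$, all relations in \eqref{eq:lin} hold up to errors $O(\eps)$. For governed motions, also $\theta=O(\eps)$. Integrating as in Lemma \ref{lem:avg} gives the upper inclusions.

Conversely, take \eqref{eq:ramp} with $\lambda=\lambda_0$, multiply it by $r<1$, and apply $u=k_\eps(\xi-G\theta)$. Since $A$ is Hurwitz, $\xi$ and $u$ stay within $O(\eps)$ of their linear counterparts, uniformly in $t$, $r$, and the point of $\Gamma$. The linear counterparts lie in $r\sO_0$ and $r\sU$. By Lemma \ref{lem:scale}, the motion is safe for $r=1-c_0\eps$ if $c_0$ is large. It is governed when $\bar\theta=0$.
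\end{proof}

Thus, for odd $m$, there is a direction in which the filter gains at most a factor $1+O(\eps)$.

\subsection{Exactness of the Single-Input Tie}
Proposition \ref{prop:first} leaves room for a higher-order gain. The filter could, for example, oscillate and let the nonlinearity rectify the oscillation into extra speed. We now exclude this under a condition on the linearization alone.

\begin{definition}\label{def:nondeg}
Let $m=1$ and let $\sY=\{y\mid\nu_i^\top y\le1,~i=1,\dots,N\}$ be a polytope. The braking response is \emph{nondegenerate} if
\begin{enumerate}
\item $\nu_i^\top E(\tau)$ has a unique maximizer $(i_*,\tau_*)$ over all $i$ and $\tau\ge0$, with $\tau_*>0$ and $\nu_{i_*}^\top E''(\tau_*)<0$;
\item the row vector $\ell=\nu_{i_*}^\top Ce^{A\tau_*}$ satisfies $\ell(j\omega I-A)^{-1}G\ne0$ for all $\omega\in\R$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:exact}
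Let $m=1$, let $\sY$ be a polytope, and let the braking response be nondegenerate. There is $\eps_0>0$ such that
\begin{equation*}
  \sup\SF(\eps)=\sup\SG(\eps),\qquad\forall\eps\in(0,\eps_0).
\end{equation*}
\end{theorem}

The proof constructs a corrected position coordinate whose rate does not depend on $(u,w)$ and never exceeds the top speed of the governor. This is a storage function of the kind used to certify optimal steady-state operation \cite{angeli}. The frequency condition plays a role similar to the test for profitable periodic operation in \cite{bittanti}.

\begin{proof}
We use the scaled variables. Let $s_0=\max\SG$, $\xi_0=Ms_0$, and $d=\xi-\xi_0$. The first condition of Definition \ref{def:nondeg} gives
\begin{equation}\label{eq:ell}
  \ell\xi_0=1,\qquad \ell G=0,\qquad \ell AG<0 .
\end{equation}
By \eqref{eq:AG}, $B$ is a nonzero multiple of $AG$, so $\ell B\ne0$.

\emph{Step 1: The governor.} For $(\eps,\xi)$ near $(0,\xi_0)$, Lemma \ref{lem:scale} shows that the supremum defining $\gamma_\eps$ is attained with $\nu=\nu_{i_*}$ and $\tau$ near $\tau_*$. By the implicit function theorem, $\gamma_\eps(\xi)$ is smooth in $(\eps,\xi)$ there. The peak occurs at a positive time, so $\gamma_\eps$ is locally constant along backup trajectories:
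\begin{equation}\label{eq:integral}
  D\gamma_\eps\,F_\eps=0 .
\end{equation}
Maximizing the Taylor expansion of $\ell e^{At}\xi$ over $t$ gives
\begin{equation}\label{eq:gamma0}
  \gamma_0(\xi)=1+\ell d+\frac{(\ell Ad)^2}{2s_0|\ell AG|}+O(\|d\|^3).
\end{equation}

For $s\in[0,2s_0]$, let $\chi_\eps(s)=Ms+O(\eps)$ be the smooth solution of $F_\eps(\chi_\eps(s))=Gs$. The function $\gamma_\eps(\chi_\eps(s))$ tends to $s/s_0$ uniformly, and together with its derivative near $s_0$. Hence it first reaches one at some $s_\eps\to s_0$. Let $\xi_\eps=\chi_\eps(s_\eps)$. Since $F_\eps(\xi_\eps)=Gs_\eps$, \eqref{eq:integral} gives
\begin{equation}\label{eq:stationary}
  D\gamma_\eps(\xi_\eps)\,G=0 .
\end{equation}

Fix $0<s<s_\eps$. The compact arc $\chi_\eps([0,s])$ lies in the interior of $\sO_\eps$. Apply $u=k_\eps(\xi)$ and $w=(1-e^{-\lambda t})s$. While $\xi\in\sB$, the error $z=\xi-\chi_\eps(w)$ satisfies $\dot z=(A+O(\eps))z+O(\lambda)$ with $z(0)=0$. Thus $z=O(\lambda)$ uniformly in time, and the motion is safe for small $\lambda$. The governor therefore attains every speed in $(0,s_\eps)$. It remains to show that the filter cannot exceed $s_\eps$.

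\emph{Step 2: A quadratic form.} Let $W=\ker\ell\cap\ker\ell A$. By \eqref{eq:ell}, $\R^n=W\oplus\operatorname{span}(G,AG)$. Let $\Pi$ be the associated projection onto $W$. We claim that $\Pi A|_W$ has no imaginary eigenvalue. Otherwise, $(j\omega I-A)z=a_1G+a_2AG$ for some nonzero $z$ in the complexification of $W$. Applying $\ell$ gives $a_2=0$. Then $a_1\ne0$, and $\ell z=0$ contradicts the second condition of Definition \ref{def:nondeg}.

Solving Lyapunov equations on the stable and unstable subspaces gives a quadratic form on $W$, possibly indefinite, with negative definite derivative along $\Pi A|_W$. Composing it with $\Pi$, we obtain a symmetric matrix $Q$ such that $QG=QB=0$ and $d^\top QAd<0$ on $W\setminus\{0\}$. By Young's inequality, there are $c_1,c_2>0$ such that, for all $d$,
\begin{equation}\label{eq:Q}
  2d^\top QAd\le-c_1\|d\|^2+c_2\big((\ell d)^2+(\ell Ad)^2\big).
\end{equation}

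\emph{Step 3: A strict certificate for the linearization.} For $a\in W$ and $\beta>0$, let
\begin{equation*}
  \psi_a(\xi)=s_0\ell A^{-1}\xi+a^\top\Pi\xi+\beta\,d^\top Qd .
\end{equation*}
By \eqref{eq:ell}, $D\psi_aG=1$ and $D\psi_aB=0$. Since $QA\xi_0=0$,
\begin{equation*}
  H_0(\xi):=D\psi_0(\xi)A\xi=s_0+s_0\ell d+2\beta\,d^\top QAd .
\end{equation*}
For $\xi\in\sO_0$, the function $h(t)=1-\ell e^{At}\xi$ is nonnegative on $[-\tau_*,\tau_*]$, with $h(0)=-\ell d$ and $h'(0)=-\ell Ad$. Choose $b>0$, independent of $\xi\in\sO_0$, such that $|h'(0)|\le2b\tau_*$ and $h(t)\le h(0)+h'(0)t+bt^2$ on this interval. Taking $t=-h'(0)/(2b)$ gives $h'(0)^2\le4bh(0)$. As $h(0)$ is bounded, there is $c_3$ such that
\begin{equation*}
  (\ell d)^2+(\ell Ad)^2\le-c_3\,\ell d\qquad\text{on }\sO_0 .
\end{equation*}
Fix $\beta$ with $\beta c_2\le\min\{s_0/c_3,\,1,\,1/(2|\ell AG|)\}$. By \eqref{eq:Q},
\begin{equation}\label{eq:strict}
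  H_0\le s_0-\beta c_1\|d\|^2\qquad\text{on }\sO_0 .
\end{equation}

\emph{Step 4: Correcting the certificate.} For $\xi$ in a neighborhood of $\sB$, follow the flow of $g_\eps$ from $\xi$ until it meets $\ker\ell$, at a time near $-\ell\xi/\ell B$. Call the resulting point $P_\eps(\xi)$. Since $\ell B\ne0$, this map is well defined and smooth in $(\eps,\xi)$ for small $\eps$. By construction, $DP_\eps g_\eps=0$. Both $g_\eps$ and $\ker\ell$ are invariant under translation along $G$, so $DP_\eps G=G$. Therefore $\Psi=\psi_a\circ P_\eps$ satisfies
\begin{equation*}
  D\Psi\,g_\eps=0,\qquad D\Psi\,G=1,
\end{equation*}
and $\Psi=\psi_a$ when $\eps=0$. Define $H_{\eps,a}=D\Psi F_\eps=D\Psi f_\eps$. Along every filtered motion, $\dot\xi=f_\eps+g_\eps u-Gw$, so
\begin{equation}\label{eq:rate}
  \frac{\mathrm d}{\mathrm dt}\big(v+\Psi(\xi)\big)=H_{\eps,a}(\xi).
\end{equation}
Note that $H_{\eps,a}(\xi_\eps)=s_\eps$. Also $DH_{\eps,a}G=0$, because $D\Psi$ and $f_\eps$ are invariant along $G$.

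We choose $(a,\mu)\in W\times\R$ so that
\begin{equation}\label{eq:kkt}
  DH_{\eps,a}(\xi_\eps)=\mu\,D\gamma_\eps(\xi_\eps).
\end{equation}
By \eqref{eq:stationary}, both sides annihilate $G$. Hence \eqref{eq:kkt} is an affine system of $n-1$ equations in $n-1$ unknowns. At $\eps=0$, it reads $s_0\ell+a^\top\Pi A=\mu\ell$. Multiplying by $M$ gives $\mu=s_0$, and then $a=0$. The system is thus nonsingular, and for small $\eps$ it has a solution $(a_\eps,\mu_\eps)\to(0,s_0)$. Write $H_\eps=H_{\eps,a_\eps}$.

\emph{Step 5: The bound $H_\eps\le s_\eps$ on $\sO_\eps$.} Near $\xi_0$, define
\begin{equation*}
  J_\eps=H_\eps-s_\eps+\mu_\eps(1-\gamma_\eps)-(1-\gamma_\eps)^2 .
\end{equation*}
By \eqref{eq:kkt}, $J_\eps$ and its gradient vanish at $\xi_\eps$. By \eqref{eq:gamma0},
\begin{equation*}
  J_0=2\beta\,d^\top QAd-\frac{(\ell Ad)^2}{2|\ell AG|}-(\ell d)^2+O(\|d\|^3).
\end{equation*}
The quadratic part is negative definite by \eqref{eq:Q} and the choice of $\beta$. Hence there is a fixed open ball $\sN$ around $\xi_0$ on which, for all small $\eps$, $J_\eps$ is concave and $|1-\gamma_\eps|\le\mu_\eps$. Since $\xi_\eps\in\sN$, concavity gives $J_\eps\le0$ on $\sN$. On $\sN\cap\sO_\eps$ we have $0\le1-\gamma_\eps\le\mu_\eps$, so $H_\eps-s_\eps\le J_\eps\le0$.

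On $\sO_\eps\setminus\sN$, the inequality $H_\eps<s_\eps$ holds for small $\eps$ by \eqref{eq:strict}, Lemma \ref{lem:scale}, and the uniform convergence $H_\eps\to H_0$ on $\sB$. Since $\Psi$ is bounded on $\sB$, \eqref{eq:rate} now gives $v(t)\le s_\eps t+O(1)$ for every filtered motion.
\end{proof}

\section{Inverted Pendulum on Cart}
To illustrate Theorem \ref{thm:exact}, we take the plant used in \cite{source} and place it on an unbounded track. With cart position $q$, tilt $\vartheta$ from the upright position, masses $m_c,m_p$, length $L$, and gravity $g_0$, the model is
\begin{align*}
  (m_c+m_p)\ddot q+m_pL(\ddot\vartheta\cos\vartheta-\dot\vartheta^2\sin\vartheta)&=u,\\
  \ddot q\cos\vartheta+L\ddot\vartheta&=g_0\sin\vartheta .
\end{align*}
The backup is the linear feedback that places all four poles of the linearization at $-\omega_0<0$. The constraints are $|\vartheta|\le\eps$ and $|u|\le\eps b$, where $b\ge(m_c+m_p)g_0+m_cL\omega_0^2$. Assumptions \ref{ass:sym} and \ref{ass:con} hold with $G$ the translation of $q$. In particular, $\vartheta\equiv u\equiv0$ forces $q-v$ to be affine and decaying, which gives observability.

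In the linearization, $z=q+L\vartheta$ satisfies $\ddot z=g_0\vartheta$, and $u=(m_c+m_p)g_0\vartheta-m_cL\ddot\vartheta$. The braking trajectory $e^{A\tau}M$ starts with $\dot z=1$ and $\ddot z=z^{(3)}=z^{(4)}=0$, so $z^{(5)}(0)=-\omega_0^4$. Its tilt is therefore
\begin{equation*}
  \vartheta(\tau)=-\frac{\omega_0}{6g_0}\,h(\omega_0\tau),\qquad h(t)=t^3e^{-t}.
\end{equation*}
Both conditions of Definition \ref{def:nondeg} can be checked by hand.
\begin{enumerate}
\item \textbf{Peak}: The function $h\ge0$ has a unique maximum at $t=3$, with $h''(3)=-9e^{-3}$. Since $\max_{t\ge0}|h''|<1.1<h(3)$, we have $|u|/b<\max|\vartheta|$ along the trajectory. The tilt constraint alone is active, at $\tau_*=3/\omega_0$.
\item \textbf{Zeros}: The function $\ell e^{At}G$ is proportional to $h'(3+\omega_0t)$, and hence to $t(3+\omega_0t)^2e^{-\omega_0t}$. Its Laplace transform is proportional to
\begin{equation*}
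  \frac{3p^2+10\omega_0p+9\omega_0^2}{(p+\omega_0)^4},
\end{equation*}
whose zeros have real part $-5\omega_0/3$.
\end{enumerate}
By Theorem \ref{thm:exact} and Proposition \ref{prop:first}, for every sufficiently small tilt limit $\eps$, the filter and the governor have exactly the same top speed on the nonlinear pendulum. This speed is
\begin{equation*}
  \frac{2e^3g_0}{9\omega_0}\,\eps+O(\eps^2).
\end{equation*}
No choice of $\kappa,\rho,\eta,\alpha$ safely exceeds it, and a smoothed reference ramp attains every smaller positive speed without online optimization.

This does not contradict the simulation in \cite{source}, which compares the filter with one particular governor over a short move, using other gains and limits. Even in the linear case, Corollary \ref{cor:shadow} allows the filter to save a bounded amount of time.

\section{Conclusion}
This paper compared DSM-CBF filters with reference governors that share their backup policy and safe set, for translation-invariant systems with convex constraints. In the linear case, the filter has no advantage in sustained speed with one input, and it can have an advantage in all directions only if the number of inputs is even. The single-input tie remains exact for nonlinear systems with tight polytopic constraints and a nondegenerate braking response. It remains open to estimate the threshold $\eps_0$ and to decide whether the tie for odd $m\ge3$ also persists exactly in the nonlinear case.

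\begin{thebibliography}{99}
\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 8, 2017.
\bibitem{survey} E. Garone, S. Di Cairano, and I. Kolmanovsky, ``Reference and command governors for systems with constraints: A survey on theory and applications,'' \emph{Automatica}, vol. 75, 2017.
\bibitem{chen} Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, ``Backup control barrier functions: Formulation and comparative study,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2021.
\bibitem{vanwijk} D. E. J. van Wijk, D. Lee, E. Das, T. G. Molnar, A. D. Ames, and J. W. Burdick, ``Generalizations of backup control barrier functions: Expansion and adaptation for input-bounded safety-critical control,'' arXiv:2603.18450, 2026.
\bibitem{kim} T. Kim, A. D. Menon, A. Trivedi, and D. Panagou, ``Backup-based safety filters: A comparative review of backup CBF, model predictive shielding, and gatekeeper,'' arXiv:2604.02401, 2026.
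\bibitem{nakano} S. Nakano, E. Garone, and G. Notomista, ``Optimization-free constrained control with guaranteed recursive feasibility: A CBF-based reference governor approach,'' arXiv:2604.04001, 2026.
\bibitem{erg} M. M. Nicotra and E. Garone, ``The explicit reference governor: A general framework for the closed-form control of constrained nonlinear systems,'' \emph{IEEE Control Syst. Mag.}, vol. 38, no. 4, 2018.
\bibitem{dsm} V. Freire and M. M. Nicotra, ``Using dynamic safety margins as control barrier functions,'' arXiv:2404.01445, 2024.
\bibitem{source} V. Freire and M. M. Nicotra, ``Designing control barrier functions using a dynamic backup policy,'' arXiv:2510.09810, 2025.
\bibitem{gilbert} E. G. Gilbert and K. T. Tan, ``Linear systems with state and control constraints: The theory and application of maximal output admissible sets,'' \emph{IEEE Trans. Autom. Control}, vol. 36, no. 9, 1991.
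\bibitem{angeli} D. Angeli, R. Amrit, and J. B. Rawlings, ``On average performance and stability of economic model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 7, 2012.
\bibitem{rockafellar} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{milnor} J. Milnor, ``Analytic proofs of the `hairy ball theorem' and the Brouwer fixed point theorem,'' \emph{Amer. Math. Monthly}, vol. 85, no. 7, 1978.
\bibitem{bittanti} S. Bittanti, G. Fronza, and G. Guardabassi, ``Periodic control: A frequency domain approach,'' \emph{IEEE Trans. Autom. Control}, vol. 18, no. 1, 1973.
\end{thebibliography}
\end{document}
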